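\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\pfbox}{\hfill\mbox{$\Box$}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dd}{{\rm d}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\se}{\mathsf{e}}

\begin{document}
\title{\bf Limits of Linear Gain Tuning in Multi-Objective Complementary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much can be achieved by tuning gains in the Youla-type operator $\bm Q$ of multi-objective complementary control. The gains enter $\bm Q$ affinely, the disturbance is a sum of $k$ sinusoids of unknown frequencies, and the cost is the steady-state power of the measured performance output. The plant is linear, time-invariant and regular, and its optimal $\mathcal H_\infty$ level $\gamma_*$ exceeds the noncausal one. A sharp threshold is first established. With fewer than $k$ gains, even perfect tuning cannot bring the worst-case level below $\gamma_*$, while $k$ suitably placed gains attain the noncausal optimum for every such disturbance, for any number of inputs and outputs. It is then required that the tuned controller attain this optimum exactly and also keep the $\mathcal H_\infty$ level $(1+\eps)\gamma_*$, $0<\eps\le1$. For a given plant, $\Omega(k/\eps)$ gains are necessary, and $O((k/\eps)\min\{k,\ln(e/\eps)\})$ gains with $O(k^2/\eps)$ states are sufficient. For a fixed plant and fixed $\eps$, the least number of gains is $\Theta(k)$, whereas the least number of states, over all choices of poles, is $\Theta(k^2)$.
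\end{abstract}

\section{Introduction}
A control system is normally expected to track well, to tolerate disturbances about which nothing is known, and to reject the particular disturbance that it actually meets. The first two objectives can be assigned to separate blocks by the generalized internal model control structure \cite{zhou2001}. On this basis, Xu, Chen, Tan, and Zhou \cite{xu2023} developed multi-objective complementary control (MOCC), in which a residual-driven operator $\bm Q$ joins a nominal tracking controller to an $\mathcal H_\infty$ controller. For the third objective they multiply $\bm Q$ by one gain $\alpha$ and tune it from the measured cost, with the aim of making the robust controller optimal for a repeating disturbance. Since the gain enters linearly, the loop is stable for all of its values and the cost is convex. A cost reduction is demonstrated in \cite{xu2023} for one sinusoid. How far such tuning can go, and how much robustness it consumes, are not analyzed there.

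Tuning a Youla parameter against $k$ unknown sinusoids has a long history in adaptive regulation; see \cite{benamara1999,landau2005} and, recently, \cite{li2026}. For a single-input single-output plant, the standard scheme adapts $2k$ coefficients of a finite impulse response (FIR) filter \cite{landau2005}. In \cite{chen2012,chen2013}, the mirror symmetry of the internal model polynomial and an inverse plant model reduce this to $k$ parameters of a notch filter. Longer FIR filters are used in \cite{jafari2015} to limit the amplification at other frequencies. These works analyze particular parameterizations. A lower bound on the number of arbitrary fixed filters is given in \cite[Proposition 11]{ranmilo2026} for prediction with bounded coefficients; it excludes vanishing loss.

The sharpest related bounds come from approximation theory. Consider a polynomial of degree $d$ that equals one at the origin. By \cite{halasz1983,totik2007,totik2012}, $k$ zeros on the unit circle force its maximum modulus up to $1+ck/d$, clustered zeros force it up to $\exp(ck^2/d)$, and both orders are attained. A similar quadratic penalty for causal reproducing filters is proved in \cite{ostrovskii2024}. Hence an FIR filter needs $\Theta(k^2/\eps)$ taps to place $k$ arbitrary notches with amplification $1+\eps$. This does not decide how many \emph{gains} are needed when the filters that they multiply may be chosen freely, which is the main question of this paper.

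The question is treated here for the steady-state cost, under Assumptions \ref{ass:regular} and \ref{ass:output} below. Theorem \ref{thm:threshold} shows that fewer than $k$ gains give no worst-case improvement over $\mathcal H_\infty$ control and that $k$ gains give all of the possible improvement. Theorems \ref{thm:gains} and \ref{thm:states} bound from below the numbers of gains and states of any affine parameterization that is exactly optimal and robust at once. Theorem \ref{thm:design}, the main construction, lowers the number of gains from the quadratic FIR count to $O((k/\eps)\ln(e/\eps))$, with no separation condition on the frequencies. The bounds on the number of gains match in order when either $k$ or $\eps$ is fixed. When both vary, a factor $\min\{k,\ln(e/\eps)\}$ remains open.

Section \ref{sec:motivation} recalls MOCC and formulates the cost. Section \ref{sec:structure} introduces the tunable operators. Tuning for performance alone is analyzed in Section \ref{sec:threshold}, and tuning for performance and robustness in Section \ref{sec:complementary}. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} concludes.

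\emph{Notations:} Transfer matrices are written in bold, $X'$ is the transpose, $\bm T^*(s)=\bm T'(-s)$, and $\deg\bm T$ is the McMillan degree. $\mathcal{RL}_\infty$ consists of the real proper rational matrices without imaginary poles, and $\mathcal{RH}_\infty$ of the stable ones, with norm $\|\cdot\|_\infty$. The power seminorm is $\|w\|_{\mathcal P}^2=\lim_{T\to\infty}\frac1T\int_0^T\|w\|^2\dd t$. The unit circle is $\TT$, and $\|p\|_\TT=\max_\TT|p|$. For a complex measure, $\|\mu\|$ is the total variation. The letter $c$ denotes positive absolute constants that may change from line to line.

\section{Motivation}\label{sec:motivation}
Consider the tracking system of \cite{xu2023},
\begin{align}\label{plant}
\left\{\begin{array}{l}
\dot x=Ax+B_1w+B_2u\\
z=C_1(C_2x-r)+D_{12}u\\
y=C_2x+D_{21}w,
\end{array}\right.
\end{align}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^{n_u}$, disturbance $w\in\mathbb R^{n_w}$, and reference $r$. The output on which the gain is tuned in \cite{xu2023} is the measured one, $z_m=C_1(y-r)+D_{12}u$. The plant is regular in the usual sense.

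\begin{assumption}\label{ass:regular}
$(A,B_2,C_2)$ is stabilizable and detectable, $D_{12}'D_{12}>0$, and $D_{21}D_{21}'>0$. For all real $\omega$,
\[
\begin{bmatrix}A-j\omega I&B_2\\ C_1C_2&D_{12}\end{bmatrix},\qquad
\begin{bmatrix}A-j\omega I&B_1\\ C_2&D_{21}\end{bmatrix}
\]
have full column rank and full row rank, respectively.
\end{assumption}

Let $A_F=A+B_2F$ and $A_L=A+LC_2$ be stable. The MOCC controller with shared observer is
\begin{align}\label{mocc}
\left\{\begin{array}{l}
\dot{\hat x}=A\hat x+B_2u+Lf,\quad f=C_2\hat x-y\\
u=F\hat x+u_r+\bm Qf,
\end{array}\right.
\end{align}
where $u_r$ is a linear feedforward of $r$ and $\bm Q\in\mathcal{RH}_\infty$. Every stabilizing feedback $\bm K$ of order $n_k$ is reproduced by some $\bm Q=\bm{Q_K}$ of order $n+n_k$ \cite[Proposition 2]{xu2023}. Either output, $z$ or $z_m$, is the sum of a nominal response to $r$, which does not depend on $\bm Q$, and of $\bm T(\bm Q)w$, where
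\begin{align*}
\bm T(\bm Q)&=\bm{T_0}+\bm U\bm Q\bm V,\\
\bm U&=(C_1C_2+D_{12}F)(sI-A_F)^{-1}B_2+D_{12},\\
\bm V&=-C_2(sI-A_L)^{-1}(B_1+LD_{21})-D_{21}.
\end{align*}
Here $f=\bm Vw$. With $\bm{T_1}=(C_1C_2+D_{12}F)(sI-A_F)^{-1}L-C_1$, one has $\bm{T_0}=\bm{T_1}\bm V$ for $z_m$ and $\bm{T_0}=\bm{T_1}\bm V-C_1D_{21}$ for $z$. When $w$ is orthogonal to $r$, the powers of the two responses add, as in \cite[Theorem 1]{xu2023}. The cost studied here is therefore $\|\bm T(\bm Q)w\|_{\mathcal P}^2$. It is the steady-state counterpart of the finite-horizon tuning cost of \cite{xu2023}, with the constant nominal part removed.

By Assumption \ref{ass:regular}, $\bm U^\dagger=(\bm U^*\bm U)^{-1}\bm U^*$ and $\bm V^\dagger=\bm V^*(\bm V\bm V^*)^{-1}$ belong to $\mathcal{RL}_\infty$. Define $\bm H=-\bm U^\dagger\bm{T_0}\bm V^\dagger$ and
\[
\gamma_0=\|\bm T(\bm H)\|_\infty,\qquad
\gamma_*=\inf_{\bm Q\in\mathcal{RH}_\infty}\|\bm T(\bm Q)\|_\infty .
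\]

\begin{assumption}\label{ass:output}
(i) The output is $z_m$, or it is $z$ and $D_{21}$ is square; (ii) $\gamma_*>\gamma_0$.
\end{assumption}

Both assumptions hold from now on. Part (i) gives $\bm{T_0}\bm V^\dagger\bm V=\bm{T_0}$, so that $\bm T(\bm H)=(I-\bm U\bm U^\dagger)\bm{T_0}$ and $\bm U^*\bm T(\bm H)=0$. Hence, at every frequency and for every $v\in\mathbb C^{n_w}$,
\begin{align}\label{pyth}
\|\bm T(\bm Q)v\|^2=\|\bm T(\bm H)v\|^2+\|\bm U(\bm Q-\bm H)\bm Vv\|^2 .
\end{align}
Thus $\bm H$ is the optimal noncausal operator: it removes the whole component of the response that the input can influence. Part (ii) says that causality has a price. In particular, $\bm H$ is unstable.

Let $\mathcal W_k$, $k\ge1$, be the set of nonzero disturbances
\[
w(t)=\sqrt2\sum_{i=1}^k{\rm Re}\,(v_ie^{j\omega_it})
\]
with distinct $\omega_i>0$ and $v_i\in\mathbb C^{n_w}$, some of which may vanish. For these signals,
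\begin{align}\label{power}
\|w\|_{\mathcal P}^2=\sum_i\|v_i\|^2,\quad
\|\bm Tw\|_{\mathcal P}^2=\sum_i\|\bm T(j\omega_i)v_i\|^2 .
\end{align}
The second formula is also used for $\bm T(\bm H)$. The scheme of \cite{xu2023} searches along the line $\alpha\bm{Q_K}$. To see how far it can be improved, we allow any number of gains and any filters.

\section{Tunable Operator Structure}\label{sec:structure}
\begin{definition}
A \emph{family with $m$ gains and $\nu$ states} is a set of operators
\begin{align}\label{family}
\bm{Q_\alpha}:\left\{\begin{array}{l}
\dot x_q=A_qx_q+B_qf\\
u_q=C_q(\alpha)x_q+D_q(\alpha)f,
\end{array}\right.\quad\alpha\in\mathbb R^m,
\end{align}
where $A_q\in\mathbb R^{\nu\times\nu}$ is stable and $C_q,D_q$ are affine in $\alpha$.
\end{definition}

Every member stabilizes the plant and preserves the nominal tracking. The cost is a convex quadratic function of $\alpha$, and
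\[
\mathcal A_\gamma=\{\alpha:\|\bm T(\bm{Q_\alpha})\|_\infty\le\gamma\}
\]
is a convex set that does not depend on $w$.

\begin{definition}
A family is \emph{$k$-optimal} if for each $w\in\mathcal W_k$ some $\alpha$ gives $\|\bm T(\bm{Q_\alpha})w\|_{\mathcal P}=\|\bm T(\bm H)w\|_{\mathcal P}$. It is \emph{$k$-complementary at level $\gamma$} if this $\alpha$ can always be taken in $\mathcal A_\gamma$.
\end{definition}

For a $k$-complementary family, minimizing the cost over $\mathcal A_\gamma$ meets all three objectives named in the Introduction.

Write $\bm{Q_\alpha}=\bm{Q_0}+\sum_i\alpha_i\bm{Q_i}$. In proving lower bounds we may discard redundant gains, so $\bm{Q_1},\dots,\bm{Q_m}$ are taken to be linearly independent over $\mathbb R$. Then so are the $\bm U\bm{Q_i}\bm V$, and $\mathcal A_\gamma$ is compact. On the compact set $\mathcal X=[0,\infty]\times\{v\in\mathbb C^{n_w}:\|v\|=1\}$ define, for $\xi=(\omega,v)$,
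\begin{align*}
a(\xi)&=\|\bm T(\bm H)(j\omega)v\|\le\gamma_0,\\
E_\alpha(\xi)&=\big(\bm U(\bm{Q_\alpha}-\bm H)\bm V\big)(j\omega)v,\\
h_\xi(\alpha)&=a(\xi)^2+\|E_\alpha(\xi)\|^2 .
\end{align*}
These functions are continuous, $E_\alpha$ is affine in $\alpha$, and \eqref{pyth} gives $\|\bm T(\bm{Q_\alpha})\|_\infty^2=\max_\xi h_\xi(\alpha)$.

\begin{lemma}\label{lem:closure}
Let a family be $k$-complementary at level $\gamma$. For any $\xi_1,\dots,\xi_k\in\mathcal X$ there is $\alpha\in\mathcal A_\gamma$ with $E_\alpha(\xi_i)=0$ for all $i$.
\end{lemma}
\begin{IEEEproof}
For distinct frequencies in $(0,\infty)$ this follows from \eqref{pyth} and \eqref{power}. Such tuples are dense in $\mathcal X^k$ and $\mathcal A_\gamma$ is compact, so the general case follows by taking a convergent subsequence of gains.
\end{IEEEproof}

All constructions below are reduced to scalar polynomials. Let $\bm\Theta$ be a real scalar inner function of least degree such that $\bm\Theta\bm H$ is stable. It is not constant, since $\bm H$ is unstable.

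\begin{proposition}\label{prop:scalar}
Fix $\bm{Q_K}\in\mathcal{RH}_\infty$. For a real polynomial $p$ with $p(0)=1$, let
\begin{align}\label{Qp}
\bm Q[p]=\bm H+p(\bm\Theta)(\bm{Q_K}-\bm H).
\end{align}
Then $\bm Q[p]$ is stable, it equals $\bm H$ at each $j\omega$ with $p(\bm\Theta(j\omega))=0$, and
\begin{align}\label{normQp}
\|\bm T(\bm Q[p])\|_\infty\le\|p\|_\TT\,\|\bm T(\bm{Q_K})\|_\infty .
\end{align}
If $p$ ranges over an $m$-dimensional affine space of such polynomials of degree at most $d$, then $\bm Q[p]$ is a family with $m$ gains and at most $2\deg\bm{Q_K}+\deg\bm H+d\,n_u\deg\bm\Theta$ states.
\end{proposition}
\begin{IEEEproof}
For $p(\zeta)=1+\sum_{l=1}^dp_l\zeta^l$,
\[
\bm Q[p]=\bm{Q_K}+\sum_{l=1}^dp_l\bm\Theta^{l-1}\,\bm\Theta(\bm{Q_K}-\bm H).
\]
The last factor $\bm\Theta(\bm{Q_K}-\bm H)$ is stable. Following it by a chain of $d-1$ copies of $\bm\Theta I_{n_u}$ gives the realization \eqref{family} and the state count. The interpolation property is read off \eqref{Qp}. Finally, replacing $\bm{Q_K}$ by $\bm Q[p]$ multiplies the last term of \eqref{pyth} by $|p(\bm\Theta)|^2$. Since $\|p\|_\TT\ge|p(0)|=1$, \eqref{normQp} follows.
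\end{IEEEproof}

\section{Tuning for Performance}\label{sec:threshold}
Whatever algorithm tunes the gains, it cannot do better than the best $\alpha$ for the disturbance at hand. The \emph{tuned level} of a family is accordingly defined as
\[
\hat\gamma_k=\sup_{w\in\mathcal W_k}\ \inf_{\alpha\in\mathbb R^m}
\frac{\|\bm T(\bm{Q_\alpha})w\|_{\mathcal P}}{\|w\|_{\mathcal P}} .
\]

\begin{theorem}\label{thm:threshold}
Under Assumptions \ref{ass:regular} and \ref{ass:output}, the following hold.
\begin{itemize}
\item[(i)] Every family with $m<k$ gains has
\[
\hat\gamma_k=\min_\alpha\|\bm T(\bm{Q_\alpha})\|_\infty\ge\gamma_* .
\]
\item[(ii)] There is a $k$-optimal family with $k$ gains. It has $\hat\gamma_k=\gamma_0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i) Clearly $\hat\gamma_k\le\min_\alpha\|\bm T(\bm{Q_\alpha})\|_\infty$. Let $\gamma>\hat\gamma_k$. Choose a dense sequence $\xi_i=(\omega_i,v_i)$ in $\mathcal X$ with distinct $\omega_i\in(0,\infty)$, and consider the closed convex sets $\mathcal C_i=\{\alpha:h_{\xi_i}(\alpha)\le\gamma^2\}$.

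Take any $k$ indices and a probability vector $\pi$ on them. The disturbance with amplitudes $\sqrt{\pi_i}v_i$ lies in $\mathcal W_k$, has unit power, and costs $\sum_i\pi_ih_{\xi_i}(\alpha)$. This expression is convex in $\alpha$ and linear on the compact simplex, so the minimax theorem gives
\[
\inf_\alpha\max_ih_{\xi_i}(\alpha)=\sup_\pi\inf_\alpha\sum_i\pi_ih_{\xi_i}(\alpha)\le\hat\gamma_k^2<\gamma^2 .
\]
Thus any $k\ge m+1$ of the $\mathcal C_i$ meet. By Helly's theorem in $\mathbb R^m$, any finitely many of them meet.

By density and linear independence, the kernels of the linear maps $\alpha\mapsto E_\alpha(\xi_i)-E_0(\xi_i)$ intersect in $\{0\}$. Finitely many of them already do, and the corresponding $\mathcal C_i$ have a compact intersection. Hence some $\alpha$ lies in all $\mathcal C_i$. By continuity, $\|\bm T(\bm{Q_\alpha})\|_\infty\le\gamma$.

(ii) Apply Proposition \ref{prop:scalar} to the palindromic polynomials
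\begin{align}\label{palin}
p_\alpha(\zeta)=1+\zeta^{2k}+\alpha_k\zeta^k+\sum_{i=1}^{k-1}\alpha_i(\zeta^i+\zeta^{2k-i}).
\end{align}
Given the frequencies of $w$, write $\bm\Theta(j\omega_i)=e^{j\theta_i}$. The polynomial $\prod_{i=1}^k(1-2\zeta\cos\theta_i+\zeta^2)$ has the form \eqref{palin} and vanishes at every $e^{j\theta_i}$. So $\bm Q[p_\alpha]=\bm H$ at all $k$ frequencies.
\end{IEEEproof}

\begin{remark}
For the single gain of \cite{xu2023}, two sinusoids are enough to remove all worst-case benefit of tuning, however $\bm K$ is designed. In the other direction, the $k$ real gains in (ii) match $k$ complex matrices, whatever their size. The symmetry in \eqref{palin} is the one exploited in \cite{chen2012,chen2013}. Formula \eqref{Qp} turns it into an exact affine parameterization for multivariable and nonminimum-phase plants. The use of Helly's theorem here, and of Carath\'eodory's theorem below, is classical in Chebyshev approximation; see, e.g., \cite{rivlin1961}. \pfbox
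\end{remark}

\section{Complementary Tuning}\label{sec:complementary}
Theorem \ref{thm:threshold} gives no useful robustness guarantee for the tuned controller. This section finds what such a guarantee costs.

\subsection{Lower bound on the number of gains}
\begin{theorem}\label{thm:gains}
Under Assumptions \ref{ass:regular} and \ref{ass:output}, let a family with $m$ gains be $k$-complementary at level $\gamma$. Then $m\ge k$ and
\begin{align}\label{tradeoff}
\sqrt{\frac{\gamma^2-\gamma_0^2}{\gamma_*^2-\gamma_0^2}}\ \ge\ \frac{m+1}{m+1-k}.
\end{align}
In particular, if $\gamma=(1+\eps)\gamma_*$ with $\eps>0$, and $\chi=1-\gamma_0^2/\gamma_*^2$, then
\begin{align}\label{mlower}
m+1\ge k\,(1+\chi/\eps).
\end{align}
\end{theorem}
\begin{IEEEproof}
A $k$-optimal family has $\hat\gamma_k=\gamma_0<\gamma_*$, so $m\ge k$ by Theorem \ref{thm:threshold}. Let $\alpha^0$ minimize $\max_\xi h_\xi(\alpha)$, with value $\gamma_1^2$. Then $\gamma_*\le\gamma_1\le\gamma$. At $\alpha^0$, zero lies in the convex hull of the gradients of the active functions $h_\xi$. By Carath\'eodory's theorem there are active points $\xi_1,\dots,\xi_{m+1}$ and a probability vector $\pi$ with $\sum_i\pi_i\nabla h_{\xi_i}(\alpha^0)=0$. Put $e_i=E_{\alpha^0}(\xi_i)$ and $b_i=\pi_i\|e_i\|^2$. Since $E_\alpha$ is affine,
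\begin{align}\label{stationary}
\sum_i\pi_i\,{\rm Re}\langle E_\alpha(\xi_i),e_i\rangle=\sum_ib_i\quad\text{for all }\alpha .
\end{align}
Moreover $\|e_i\|^2=\gamma_1^2-a(\xi_i)^2>0$, so $\sum_ib_i>0$.

Order the points so that $b_1\ge\dots\ge b_{m+1}$. By Lemma \ref{lem:closure}, some $\alpha\in\mathcal A_\gamma$ has $E_\alpha(\xi_i)=0$ for $i\le k$. Let $\lambda$ be the left side of \eqref{tradeoff}. For the other points,
\[
\frac{\|E_\alpha(\xi_i)\|^2}{\|e_i\|^2}\le\frac{\gamma^2-a(\xi_i)^2}{\gamma_1^2-a(\xi_i)^2}\le\frac{\gamma^2-\gamma_0^2}{\gamma_1^2-\gamma_0^2}\le\lambda^2 .
\]
Now \eqref{stationary} and the Cauchy--Schwarz inequality give
\[
\sum_ib_i\le\lambda\sum_{i>k}b_i\le\lambda\,\frac{m+1-k}{m+1}\sum_ib_i,
\]
which is \eqref{tradeoff}. Equivalently, $\lambda>1$ and $m+1\ge k(1+1/(\lambda-1))$. For $\gamma=(1+\eps)\gamma_*$ one has $\lambda^2=1+(2\eps+\eps^2)/\chi\le(1+\eps/\chi)^2$, and \eqref{mlower} follows.
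\end{IEEEproof}

\begin{remark}
For $m=k$ the right side of \eqref{tradeoff} is $k+1$. Thus every optimal family with the fewest gains loses robustness for some disturbance, regardless of its order. The bound extends the factor $1+ck/d$ for polynomials \cite{totik2007,totik2012}, in the worst case over the zeros, to arbitrary filters and to plants with several inputs and outputs. \pfbox
\end{remark}

\subsection{Lower bound on the number of states}
The next lemma is a rational version of the bound $\exp(ck^2/d)$ of \cite{totik2007,totik2012}. It shows that no fixed choice of poles avoids the penalty for clustered zeros.

\begin{lemma}\label{lem:cluster}
Let $1\le k\le d$, and let $R$ be a polynomial of degree at most $d$ without zeros in $|\zeta|\le1$. There is $\zeta_0\in\TT$ such that every polynomial $P$ of degree at most $d$ that is divisible by $(\zeta-\zeta_0)^k$ satisfies
\[
|P(0)/R(0)|\le e^{-k^2/(4d)}\,\|P/R\|_\TT .
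\]
\end{lemma}
\begin{IEEEproof}
Let $R^\#(\zeta)=\zeta^d\overline{R(1/\bar\zeta)}$. It has degree $d$, no zeros in $|\zeta|\ge1$, and the same modulus as $R$ on $\TT$. By the maximum principle, the subharmonic function $\phi=\ln\max\{|R|,|R^\#|\}$ equals $\ln|R|$ inside $\TT$ and $\ln|R^\#|$ outside. Its Riesz measure $\sigma$ is therefore carried by $\TT$ and has mass $d$. Put $\ell=\pi k/(2d)$. Averaging over rotations gives an arc $|\theta-\theta_0|\le\ell$ of $\sigma$-mass at most $d\ell/\pi=k/2$. Set $\zeta_0=e^{j\theta_0}$.

Let $P\ne0$ be as stated, scaled so that $\|P/R\|_\TT=1$. The maximum principle, applied to $P/R$ inside $\TT$ and to $P/R^\#$ outside, gives $\ln|P|-\phi\le0$ on $\mathbb C$. Use the conformal coordinate $\zeta=e^{j(\theta_0+\ell t)}$, $|t|<1$, in which the arc is the real diameter. For $\tau\in(-1,1)$ let $G(t,\tau)=\ln|(1-\tau t)/(t-\tau)|\ge0$ be the Green function of the disc. The function
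\[
\ln|P|-\phi+kG(t,0)-\int_{(-1,1)}G(t,\tau)\,\dd\sigma(\tau)
\]
is subharmonic in the disc, since $\phi+\int G\,\dd\sigma$ is harmonic and $P$ has a $k$-fold zero at $t=0$. Its upper limits at the boundary are nonpositive, so it is nonpositive.

Next, $\int_{-1}^1G(t,0)\dd t=2$ and $\int_{-1}^1G(t,\tau)\dd t\le2$. The inequality holds because $\int_{-1}^1\ln(1-\tau t)\dd t\le0$ by concavity, and $-\int_{-1}^1\ln|t-\tau|\dd t$ is largest at $\tau=0$. Integration along the diameter yields
\[
\int_{-1}^1\ln|P/R|\,\dd t\le-2k+2\cdot\frac k2=-k .
\]
On the rest of $\TT$, $\ln|P/R|\le0$. Jensen's inequality then gives $\ln|P(0)/R(0)|\le-k\ell/(2\pi)=-k^2/(4d)$.
\end{IEEEproof}

Let $s_0$ be a zero of $\bm\Theta$. Since $\bm\Theta$ has least degree, some entry $(\bm\Theta\bm H)_{ab}$ does not vanish at $s_0$. Define the constants
\begin{align}\label{beta}
\beta=\frac{|(\bm\Theta\bm H)_{ab}(s_0)|}{\|\bm U^\dagger\|_\infty\|\bm V^\dagger\|_\infty},\quad
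n_0=\deg\bm\Theta+\deg(\bm\Theta\bm H)_{ab},
\end{align}
which do not depend on the family or on $k$.

\begin{theorem}\label{thm:states}
Under Assumptions \ref{ass:regular} and \ref{ass:output}, a family with $\nu$ states and any number of gains can be $k$-complementary at level $\gamma$ only if
\[
\gamma\ge\beta\exp\Big(\frac{k^2}{4(\nu+n_0)}\Big).
\]
\end{theorem}
\begin{IEEEproof}
The real stable functions $\bm{\varphi_\alpha}=\bm\Theta(\bm{Q_\alpha}-\bm H)_{ab}$ have a common stable denominator of degree $d=\nu+n_0$. Their value at $s_0$ is $-(\bm\Theta\bm H)_{ab}(s_0)$ for all $\alpha$. Since $\bm{Q_\alpha}-\bm H=\bm U^\dagger\bm T(\bm{Q_\alpha})\bm V^\dagger$,
\begin{align}\label{phibound}
\|\bm{\varphi_\alpha}\|_\infty\le(\gamma/\beta)\,|\bm{\varphi_\alpha}(s_0)|,\qquad\alpha\in\mathcal A_\gamma .
\end{align}
In the variable $\zeta=(s-s_0)/(s+\bar s_0)$, write $\bm{\varphi_\alpha}=P_\alpha/R$ with degrees at most $d$, where $P_\alpha$ is affine in $\alpha$ and $R$ is fixed and has no zeros in $|\zeta|\le1$.

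If $v$ is the normalized $b$th column of $\bm V^\dagger(j\omega)$, then $E_\alpha(\omega,v)=0$ implies $\bm{\varphi_\alpha}(\pm j\omega)=0$. So, by Lemma \ref{lem:closure}, any $k$ distinct points of $\TT$ are zeros of some $P_\alpha$ with $\alpha\in\mathcal A_\gamma$. As $P_\alpha(0)\ne0$, this forces $k\le d$. Let the $k$ points tend to the point $\zeta_0$ of Lemma \ref{lem:cluster}. By compactness, some $P_\alpha$ with $\alpha\in\mathcal A_\gamma$ is divisible by $(\zeta-\zeta_0)^k$. The claim follows from Lemma \ref{lem:cluster} and \eqref{phibound}.
\end{IEEEproof}

\subsection{A design with linearly many gains}
If every state is given its own gain, as in an FIR or Laguerre filter, Theorem \ref{thm:states} forces quadratically many gains. We now show that linearly many suffice. The first taps of a long all-pass chain are tuned individually, and the chain as a whole is tuned through a few fixed random combinations of its taps. Random subspaces are used in the spirit of Kashin \cite{kashin1977}. The essential point is Lemma \ref{lem:geometry}(i), whose bound contains no factor $\ln N$ even though the frequencies may cluster.

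Let $N\ge2$ be an integer and $\rho=e^{-1/N}$. To a complex measure $\mu$ on $\TT$ associate
\[
X(\mu)=\Big(\rho^l\int\zeta^l\,\dd\mu\Big)_{l\ge0}\in\ell^2 .
\]
Since $1-\rho^2\ge1/N$, one has $\|X(\mu)\|\le\sqrt N\|\mu\|$. Let $\mathcal S_q$ be the set of all $X(\mu)$ with $\mu$ supported on at most $q$ points. With $\sigma_l=\rho^l(l/N+l^2/N^2)$, let
\[
\mathcal E=\{(\sigma_lu_l)_{l\ge0}:u\in\ell^2,\ \|u\|\le1\}.
\]
Note that $\sigma_l\le1$ and $\sum_l\sigma_l^2\le cN$. For a sequence $\sy$, the part with indices $l>\Lambda$ is denoted by $\sy_{>\Lambda}$.

\begin{lemma}\label{lem:geometry}
The following statements hold.
\begin{itemize}
\item[(i)] For $0<\delta\le1$, the set $\{\sy\in\mathcal S_{3N}:\|\sy\|\le1\}$ is covered by $(c/\delta)^{9N}$ balls of radius $\delta$.
\item[(ii)] If $\|\mu\|\le1$, then $X(\mu)\in\mathcal S_{2N}+23\,\mathcal E$.
\item[(iii)] If $\sy\in\mathcal S_q$, then $\|\sy_{>\Lambda}\|\le4^q\rho^{\Lambda/2}\|\sy\|$.
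\end{itemize}
\end{lemma}
\begin{IEEEproof}
Partition $[0,2\pi)$ into equal intervals $I_1,\dots,I_N$. Every smooth periodic function $\phi$ satisfies
\begin{align}\label{cells}
\sum_{i=1}^N\sup_{I_i}|\phi|\le\frac N{2\pi}\int_0^{2\pi}|\phi|+\int_0^{2\pi}|\dot\phi|,
\end{align}
where the dot denotes the derivative. Identify $\ell^2$ with the Hardy space $H^2$ of the disc. If $\mu$ is supported on the distinct points $e^{-j\theta_1},\dots,e^{-j\theta_q}$, then $\sy=X(\mu)$ is a linear combination of the kernels $(1-\rho e^{-j\theta_a}\zeta)^{-1}$. Hence $\sy\in\mathcal K_b:=H^2\ominus bH^2$, where
\[
b(\zeta)=\prod_{a=1}^qb_0(e^{-j\theta_a}\zeta),\qquad b_0(\zeta)=\frac{\zeta-\rho}{1-\rho\zeta}.
\]
The space $\mathcal K_b$ has complex dimension $q$, also when angles repeat. The orthogonal projection onto it is $I-M_bM_b^*$, where $M_b$ is multiplication by $b$. So the projections for two products $b$ and $\tilde b$ differ by at most $2\|b-\tilde b\|_\TT$.

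(i) By adding points of zero mass, take $q=3N$. Let $q_i$ be the number of angles in $I_i$, and let $J=\lceil28\pi/\delta\rceil$. Divide each occupied $I_i$ into $Jq_i$ equal parts, and move each angle to the midpoint of its part. Call the resulting product $\tilde b$. An angle in $I_i$ moves by at most $\pi/(NJq_i)$, and
\[
\Big|\frac{\partial}{\partial\theta}b_0(e^{j(t-\theta)})\Big|=P_\rho(t-\theta),\quad
P_\rho(t)=\frac{1-\rho^2}{|1-\rho e^{jt}|^2}.
\]
The kernel $P_\rho$ has mean one, maximum $(1+\rho)/(1-\rho)\le3N$, and total variation at most $6N$. By \eqref{cells},
\[
|b(e^{jt})-\tilde b(e^{jt})|\le\frac\pi{NJ}\sum_i\sup_{\theta\in I_i}P_\rho(t-\theta)\le\frac{7\pi}J .
\]
Thus each $\sy\in\mathcal K_b$ with $\|\sy\|\le1$ is within $\delta/2$ of the unit ball of $\mathcal K_{\tilde b}$. That ball has real dimension $6N$ and is covered by $(6/\delta)^{6N}$ balls of radius $\delta/2$.

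It remains to count the products $\tilde b$, which depend only on the multiset of rounded angles. There are at most $2^{4N}$ vectors $(q_i)$. For each of them, the number of multisets is at most
\[
\prod_i\binom{(J+1)q_i}{q_i}\le\big(e(J+1)\big)^{3N}.
\]
Multiplying the three counts proves (i).

(ii) Now let $q_i=\lceil N|\mu|(I_i)\rceil$, so that $\sum_iq_i\le2N$. Divide each $I_i$ with $q_i>0$ into $q_i$ equal parts, and move the mass of each part to its midpoint. This gives $\tilde\mu$ with $X(\tilde\mu)\in\mathcal S_{2N}$. Put $\se=X(\mu-\tilde\mu)$. For a finitely supported sequence $(g_l)$, let $\phi(\theta)=\sum_lg_l\rho^le^{jl\theta}$. Then
\begin{align*}
\Big|\sum_lg_l\se_l\Big|&=\Big|\int\phi\,\dd(\mu-\tilde\mu)\Big|
\le\frac\pi{N^2}\sum_i\sup_{I_i}|\dot\phi|\\
&\le\frac\pi N\|\dot\phi\|_2+\frac{2\pi^2}{N^2}\|\ddot\phi\|_2
\le23\Big(\sum_l\sigma_l^2|g_l|^2\Big)^{1/2}.
\end{align*}
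Here $\|\cdot\|_2$ is the root mean square, and \eqref{cells} and Parseval's identity were used. By duality, $\se\in23\,\mathcal E$.

(iii) Let $t=\rho^{1/2}\in[1/2,1)$. The function $\sy/b$ is analytic in $|\zeta|>\rho$ and bounded at infinity. Its root mean square on $|\zeta|=1/t$ is therefore at most that on $\TT$, which is $\|\sy\|$. On $|\zeta|=1/t$,
\[
|b_0(\zeta)|\le\frac{1/t-t^2}{1-t}=\frac{1+t+t^2}t\le4 .
\]
Hence $\sum_l|\sy_l|^2t^{-2l}\le16^q\|\sy\|^2$, which implies (iii).
\end{IEEEproof}

Two published facts are needed; see \cite[Chapters 8 and 9]{vershynin2018}. For a bounded symmetric set $\mathcal T$ in a real Euclidean space, let $W(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}|\langle g,t\rangle|$, with $g$ standard Gaussian. Dudley's inequality states that $W(\mathcal T)\le c\int_0^\infty\sqrt{\ln\mathcal N(\mathcal T,\delta)}\,\dd\delta$, where $\mathcal N$ is the covering number. The matrix deviation inequality states that a matrix $\Gamma$ with $M$ rows and independent $\mathcal N(0,1/M)$ entries satisfies
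\begin{align}\label{deviation}
\mathbb E\sup_{t\in\mathcal T}\big|\|\Gamma t\|-\|t\|\big|\le c\,W(\mathcal T)/\sqrt M .
\end{align}

\begin{proposition}\label{prop:space}
For $k\ge1$ and $0<\eps\le1$ there is a linear space $\mathcal G$ of real polynomials that vanish at $0$ and have degree at most $ck^2/\eps$, with
\[
\dim\mathcal G\le c\,\frac k\eps\min\Big\{k,\ln\frac e\eps\Big\},
\]
such that any $k$ points of $\TT$ are zeros of some $p\in1+\mathcal G$ with $\|p\|_\TT\le1+\eps$.
\end{proposition}
\begin{IEEEproof}
Let $Z$ consist of the given points and their conjugates, so that $|Z|\le2k$. It suffices to find $p$ in the complex span $\mathcal V$ of $1$ and $\mathcal G$ with
\begin{align}\label{goal}
p(0)=1,\qquad p|_Z=0,\qquad\|p\|_\TT\le1+\eps,
\end{align}
because $(p(\zeta)+\overline{p(\bar\zeta)})/2$ then lies in $1+\mathcal G$ and also satisfies \eqref{goal}.

Suppose first that $k\le\ln(e/\eps)$. By Hal\'asz's theorem \cite{halasz1983}, for each $d\ge1$ there is a polynomial $p_d$ of degree at most $d$ with $p_d(0)=1$, $p_d(1)=0$, and $\|p_d\|_\TT\le e^{2/d}$. For $d=\lceil8k/\eps\rceil$, the product $\prod_{a\in Z}p_d(\bar a\zeta)$ satisfies \eqref{goal}. So $\mathcal G={\rm span}\{\zeta,\dots,\zeta^{2kd}\}$ works. From now on let $k>\ln(e/\eps)$.

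\emph{Step 1: Choice of $\mathcal G$.} Put $N=\lceil16k/\eps\rceil$ and $d=\lceil N\ln(480/\eps)\rceil$. Let $\Lambda$ be the least integer with
\[
\tau:=4^{2k}\rho^{\Lambda/2}\le1/(4\sqrt N).
\]
Both $d$ and $\Lambda$ are at most $ck^2/\eps$. Let $\Pi$ extract the coordinates $1,\dots,\Lambda$ of a sequence, and identify $\mathbb C^\Lambda$ with $\mathbb R^{2\Lambda}$. Consider
\[
\mathcal T=\Pi\{\sy\in\mathcal S_{3N}:\|\sy\|\le1\}\ \cup\ \Pi\mathcal E .
\]
The first set has $W\le c\sqrt N$ by Lemma \ref{lem:geometry}(i) and Dudley's inequality. The second has $W\le(2\sum_l\sigma_l^2)^{1/2}\le c\sqrt N$. By \eqref{deviation}, for some $M\le cN$ there are real $M\times\Lambda$ matrices $\Gamma_1,\Gamma_2$ such that the real-linear map $\Gamma t=\Gamma_1{\rm Re}\,t+\Gamma_2{\rm Im}\,t$ satisfies
\begin{align}\label{embedding}
\big|\|\Gamma t\|-\|t\|\big|\le1/4,\qquad t\in\mathcal T .
\end{align}
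Let $\mathcal G$ be spanned by $\zeta,\dots,\zeta^d$ and by the $2M$ polynomials
\begin{align}\label{random}
\sum_{l=1}^\Lambda(\Gamma_a)_{il}\,\rho^l\zeta^l,\qquad a=1,2,\quad i=1,\dots,M .
\end{align}
This space does not depend on $Z$, and its dimension and degree obey the stated bounds.

\emph{Step 2: Duality.} Suppose that \eqref{goal} has no solution in $\mathcal V$. Then $|p(0)|\le\|p\|_\TT/(1+\eps)$ for all $p\in\mathcal V$ that vanish on $Z$. By the Hahn--Banach and Riesz theorems, there is a measure $\mu$ on $\TT$ with $\|\mu\|\le1/(1+\eps)\le1-\eps/2$ and $\int p\,\dd\mu=p(0)$ for these $p$. On $\mathcal V$, the functional $\int p\,\dd\mu-p(0)$ is then a linear combination of the evaluations at $Z$. So there is a measure $\mu_Z$ supported on $Z$ such that $\eta=\mu-\mu_Z$ satisfies
\[
\int p\,\dd\eta=p(0),\qquad p\in\mathcal V .
\]
No bound on $\mu_Z$ is assumed. For $\sx=X(\eta)$, testing on $1,\zeta,\dots,\zeta^d$ and on \eqref{random} gives
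\begin{align}\label{moments}
\sx_0=1,\qquad\sx_1=\dots=\sx_d=0,\qquad\Gamma\Pi\sx=0 .
\end{align}

\emph{Step 3: A uniform bound on $\sx$.} By Lemma \ref{lem:geometry}(ii) and $2k\le N$, we can write $\sx=\sy+\se$ with $\sy\in\mathcal S_{3N}$ and $\se\in23\,\mathcal E$. In particular $\|\se\|\le23$. Since $\mathcal S_{3N}$ is a cone, \eqref{embedding} and \eqref{moments} yield
\begin{align*}
\|\Pi\sy\|&\le\|\Gamma\Pi\sy\|+\tfrac14\|\sy\|=\|\Gamma\Pi\se\|+\tfrac14\|\sy\|\\
&\le23\cdot\tfrac54+\tfrac14(\|\sx\|+23).
\end{align*}
Hence $\|\Pi\sx\|\le58+\|\sx\|/4$. For the remaining coordinates, note that $\|X(\mu)_{>\Lambda}\|\le\rho^\Lambda\sqrt N\le\tau\sqrt N$ and $\|X(\mu_Z)\|\le\|\sx\|+\sqrt N$. Lemma \ref{lem:geometry}(iii) with $q=2k$ gives
\[
\|\sx_{>\Lambda}\|\le\tau\sqrt N+\tau(\|\sx\|+\sqrt N)\le\tfrac12+\tfrac14\|\sx\| .
\]
Together with $\sx_0=1$, this shows $\|\sx\|\le60+\|\sx\|/2$. Thus $\|\sx\|\le120$.

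\emph{Step 4: Testing on a notch filter.} Consider
\begin{align}\label{notch}
\psi(\zeta)=\prod_{a\in Z}\frac{1-\bar a\zeta}{1-\rho^4\bar a\zeta}=\sum_{l\ge0}\psi_l\zeta^l .
\end{align}
It is analytic in $|\zeta|<\rho^{-4}$, vanishes on $Z$, and has $\psi_0=1$. On $|\zeta|=\rho^{-2}$ each factor has modulus $\rho^{-2}$, so there $|\psi|\le e^{4k/N}\le e^{\eps/4}$. Consequently,
\[
\|\psi\|_\TT\le e^{\eps/4},\qquad\sum_l|\psi_l|^2\rho^{-4l}\le e^{\eps/2}.
\]
By \eqref{moments},
\[
\int\psi\,\dd\mu=\int\psi\,\dd\eta=1+\sum_{l>d}(\psi_l\rho^{-2l})\,\rho^l\,\sx_l .
\]
The left side has modulus at most $e^{\eps/4}(1-\eps/2)$. The last sum has modulus at most $120\,e^{\eps/4}\rho^d\le e^{\eps/4}\eps/4$. Therefore $1\le e^{\eps/4}(1-\eps/4)<1$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:design}
Under Assumptions \ref{ass:regular} and \ref{ass:output}, for every $k\ge1$ and $0<\eps\le1$ there is a family that is $k$-complementary at level $(1+\eps)\gamma_*$ and has
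\begin{align*}
m&\le c\,\frac k\eps\min\Big\{k,\ln\frac e\eps\Big\},\\
\nu&\le4n+\deg\bm H+c\,\frac{k^2}\eps\,n_u\deg\bm\Theta .
\end{align*}
The constant $c$ does not depend on the plant.
\end{theorem}
\begin{IEEEproof}
Every level above $\gamma_*$ is achieved by a stabilizing controller of order at most $n$ \cite{zhou1996}. Hence there is $\bm{Q_K}$ with $\deg\bm{Q_K}\le2n$ and $\|\bm T(\bm{Q_K})\|_\infty\le(1+\eps/3)\gamma_*$. Take $\mathcal G$ from Proposition \ref{prop:space} with $\eps/3$ in place of $\eps$, and apply Proposition \ref{prop:scalar} to $1+\mathcal G$. Given $w\in\mathcal W_k$, choose $p\in1+\mathcal G$ that vanishes at the $k$ points $\bm\Theta(j\omega_i)$ and has $\|p\|_\TT\le1+\eps/3$. Then $\bm Q[p]$ is optimal for $w$. By \eqref{normQp}, its level is at most $(1+\eps/3)^2\gamma_*\le(1+\eps)\gamma_*$.
\end{IEEEproof}

For a fixed plant and fixed $\eps$, Theorems \ref{thm:gains}--\ref{thm:design} show that the least number of gains is $\Theta(k)$ and the least number of states is $\Theta(k^2)$, and that one family attains both orders. For fixed $k$, the least number of gains is $\Theta(1/\eps)$. The family contains $\bm{Q_K}$, at $p=1$, so tuning can start from the MOCC controller.

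\begin{remark}
Two restrictions on the lower bounds should be kept in mind. First, they concern affine tuning. If the poles may move with the frequencies, then \eqref{notch} can replace $p$ in \eqref{Qp}, and $k$ parameters with $O(k)$ states suffice, but the cost need no longer be convex. Second, Theorem \ref{thm:states} relies on exact optimality for arbitrarily close frequencies. If $|p|\le\delta$ on $Z$ is accepted in place of $p=0$, with $\delta\le\eps/2$, then \eqref{notch} can be truncated at degree $O(N\ln(N/\delta))$. \pfbox
\end{remark}

\section{Example}\label{sec:example}
All quantities can be computed by hand for the system
\[
\dot x=x+u,\qquad y=x+w,\qquad z=\begin{bmatrix}x-r\\u\end{bmatrix},
\]
in which $D_{21}$ is square. Let $\kappa=1+\sqrt2$. Take the linear-quadratic optimal gain $F=-\kappa$, and $L=-2$. Then
\begin{gather*}
\bm\Theta=\frac{s-1}{s+1}=-\bm V,\qquad
\bm U=\frac1{s+\sqrt2}\begin{bmatrix}1\\s-1\end{bmatrix},\\
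\bm T(\bm Q)=-\bm U\big(\kappa(1-\bm\Theta)+\bm\Theta\bm Q\big),\qquad
\bm H=-\frac{2\kappa}{s-1}.
\end{gather*}
Here $\bm U$ is inner and $\bm T(\bm H)=0$, so $\gamma_0=0$. The scalar factor in parentheses equals $\kappa$ at $s=1$ for every stable $\bm Q$. Hence $\gamma_*=\kappa$, attained by $\bm{Q_K}=\kappa$.

Consider first the tuning rule of \cite{xu2023}, $\bm{Q_\alpha}=\alpha\bm{Q_K}$. For $w=\sqrt2\sin t$ one has $\bm\Theta(j)=j$, and the cost is
\[
\kappa^2|1-(1-\alpha)j|^2=\gamma_*^2\big(1+(1-\alpha)^2\big).
\]
For this plant, a single sinusoid already makes that rule ineffective.

Theorem \ref{thm:threshold}(ii) places the one gain differently:
\[
\bm{Q_\alpha}=\kappa(1+\alpha+\bm\Theta),\quad
\bm T(\bm{Q_\alpha})=-\kappa\bm U(1+\alpha\bm\Theta+\bm\Theta^2).
\]
A sinusoid of any frequency $\omega$ is now rejected completely by $\alpha=2(1-\omega^2)/(1+\omega^2)$. The tuned controller has $\mathcal H_\infty$ level $(2+|\alpha|)\gamma_*$, between $2\gamma_*$ and $4\gamma_*$. By \eqref{tradeoff}, no family with one gain rejects every sinusoid at a level below $2\gamma_*$.

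Finally, $\chi=1$, and \eqref{beta} gives $\beta=\gamma_*$ and $n_0=2$. A $k$-complementary family at level $(1+\eps)\gamma_*$ must therefore have
\[
m\ge k\Big(1+\frac1\eps\Big)-1,\qquad\nu\ge\frac{k^2}{4\ln(1+\eps)}-2 .
\]
Thus the state count in Theorem \ref{thm:design} has the best possible order jointly in $k$ and $\eps$. For ten sinusoids and a $10\%$ increase of the $\mathcal H_\infty$ level, at least $109$ gains and $261$ states are required.

\section{Conclusion}\label{sec:conclusion}
Limits of affine gain tuning in MOCC have been established for disturbances with $k$ unknown sinusoids, for the steady-state cost and under Assumptions \ref{ass:regular} and \ref{ass:output}. The best worst-case level after tuning drops from the $\mathcal H_\infty$ value to the noncausal value exactly when the number of gains reaches $k$. Exact optimality can be combined with an $\mathcal H_\infty$ level within any fixed factor $1+\eps$ of the best one, and this takes linearly many gains but quadratically many states. It remains open whether the factor $\min\{k,\ln(e/\eps)\}$ between Theorems \ref{thm:gains} and \ref{thm:design} can be removed, and whether the random filters can be replaced by explicit ones.

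\end{document}
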